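\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks[2]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Note on the number of unknowns needed to solve one-to-one matching models with linear transferable utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{andersen} solves matching models with $I$ types of workers and $J$ types of firms by iterating on all $IJ$ wages, although $I+J$ unknowns suffice in the logit case. We study how many unknowns are needed if they must vary continuously with the payoffs, and each wage must be recoverable from them and the payoffs of its own match. Let each agent's shocks be i.i.d.\ with a regular distribution $F$, and call the dimension of the span of the translates of $\log F$ the rank of the agent's type. If all ranks are at most $k$ and $I,J\ge 5k$, the minimum is exactly the sum of the ranks minus one, or minus two when both sides have the same mass. A globally convergent iteration comes within two unknowns of this minimum. If all worker types have infinite rank, as with normal or logistic shocks, at least $I\lfloor J/2\rfloor$ unknowns are needed. In the probit case, for almost all masses, differentiable formulas need more than $IJ-I\sqrt{2J}$.
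\end{abstract}

\section{Introduction}
This note gives lower bounds on the size of any system of equations for the equilibrium wages of a one-to-one matching model. \cite{andersen} proposes a fixed-point iteration that converges whenever the own-elasticities of the choice probabilities are bounded. With $I$ types of workers and $J$ types of firms, that system has $IJ$ unknowns. The logit model of \cite{choo} needs only $I+J$, because each wage is a function of the payoffs of its own match and the masses of unmatched agents. We ask how far the general system can be shrunk in the same way.

We answer this question for shocks that are i.i.d.\ across alternatives, under mild regularity conditions, and for unknowns that vary continuously with the payoffs. The answer depends on one number per type, its \emph{rank}: the dimension of the space spanned by the translates of $\log F$, where $F$ is the distribution function of the shocks. The extreme value type-1 (EV1) distribution has rank one.

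Our main result is an exact count. If all ranks are at most $k$, their sum is $D$, and $I,J\ge5k$, then the least number of unknowns is $D-1$, or $D-2$ when workers and firms have the same total mass. We also construct a globally convergent iteration on $D$ unknowns, which requires no step length and no bound on elasticities. If instead all worker types have infinite rank, then about half of the $IJ$ unknowns are indispensable. For normal shocks and almost all masses, differentiable formulas can save less than a fraction $\sqrt{2/J}$ of them. The same holds for some shocks with bounded elasticities, so in this sense the system of \cite{andersen} has asymptotically minimal size in the class for which it was designed.

Small systems are known for particular models. \cite{decker} work with $I+J$ unknowns in the logit case, and the iterative fitting algorithm of \cite{gs} exploits such reductions for logit and nested logit shocks. For general shocks, \cite{gs} and \cite{gkw} characterize the equilibrium with one unknown per match. We are not aware of an earlier lower bound for these models.

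The closest work concerns one side of a market. \cite{yellott} shows that EV1 is the only i.i.d.\ specification with the IIA property. \cite{fally} relate the number of price aggregators in a demand system to the rank of its cross-price effects. Here the object is the equilibrium itself. The unknowns may mix information from both sides, and they only have to reproduce wages, so the aggregators of the two sides could be partly redundant. Most of our work goes into showing that at most two of them are.

Several tools are borrowed. The question is in the spirit of the message spaces of \cite{mount}, and the dichotomy between finite and infinite rank recalls the theory of sufficient statistics \citep{koopman}. Lower bounds from the rank of a block of derivatives go back to \cite{abelson}, and we use the Borsuk--Ulam theorem as in \cite{devore}. Our proofs also adapt a counting argument from rigidity theory \citep{tay} and one from factor analysis \citep{ledermann,shapiro}.

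Section \ref{sec_model} sets up the model and defines what we count. Section \ref{sec_results} contains the assumptions and theorems. Section \ref{sec_discussion} applies them to specific distributions, and Section \ref{sec_conclude} lists what remains open. The theorems are proved in the appendices.

\section{Model}\label{sec_model}
Let $\X$ and $\Y$ be disjoint sets of $I$ worker types and $J$ firm types. Type $i\in\X\cup\Y$ has mass $n_i>0$. An agent of type $i$ chooses a type $j$ on the other side, or the outside option $j=0$, and obtains
\begin{equation}
 m_i=\max_j\{v_{ij}+\varepsilon_{ij}\}.
\end{equation}
Scale parameters are absorbed in the shocks $\varepsilon_{ij}$. For $x\in\X$ and $y\in\Y$ the deterministic payoffs are
\begin{equation}
 v_{xy}=\beta^X_{xy}+w_{xy},\qquad v_{yx}=\beta^Y_{xy}-w_{xy},\qquad v_{x0}=v_{y0}=0 .
\end{equation}
Let $p_{ij}$ be the probability that type $i$ chooses $j$. The equilibrium wages $W^*=(w^*_{xy})$ and matches $\mu=(\mu_{xy})$ satisfy
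\begin{equation}\label{eq_clearing}
 \mu_{xy}=n_xp_{xy}=n_yp_{yx}\quad\forall\;(x,y)\in\X\times\Y .
\end{equation}
We also write $\mu_{yx}$ for $\mu_{xy}$. The market is \emph{balanced} if $\sum_xn_x=\sum_yn_y$.

We hold the masses and the distributions of the shocks fixed. The payoffs $\beta_{xy}=(\beta^X_{xy},\beta^Y_{xy})$ vary, as they do during estimation, and we collect them in $\beta\in\R^{2IJ}$.

\begin{definition}\label{def_reduction}
A reduction of size $K$ on a nonempty open set $\cO\subseteq\R^{2IJ}$ consists of a continuous map $z:\cO\to\R^K$ and functions $\omega_{xy}:\R^2\times\R^K\to\R$ such that
\begin{equation}\label{eq_reduction}
 w^*_{xy}(\beta)=\omega_{xy}\big(\beta_{xy},z(\beta)\big)\quad\forall\;\beta\in\cO,\ (x,y)\in\X\times\Y .
\end{equation}
It is differentiable if $z$ and all $\omega_{xy}$ are. The least size of a reduction on $\cO$ is $K^*(\cO)$, and $K^*=K^*(\R^{2IJ})$.
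\end{definition}

The vector $z$ lists the unknowns of a system of equations, including any intermediate aggregates that enter the wage formulas. Nothing is assumed about the equations or how they are solved. The functions $\omega_{xy}$ may be discontinuous, and may depend on all masses and distributions. \cite{andersen} uses $z=W^*$, so $K^*\le IJ$. Without continuity of $z$, a single real number could encode all wages.

\section{Results}\label{sec_results}
We impose two conditions on the shocks.

\begin{assumption}[Independent shocks]\label{as_iid}
The shocks of an agent of type $i$ are i.i.d.\ across all alternatives, including the outside option. Their distribution function $F_i$ has a positive, bounded and continuous density $f_i$.
\end{assumption}

Write $\psi_i=-\log F_i$.

\begin{assumption}[Left tail]\label{as_tail}
$\Ex\,\psi_i(\varepsilon_{i0}-u)<\infty$ for every type $i$ and every $u\in\R$.
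\end{assumption}

Since $\Ex\,\psi_i(\varepsilon_{i0})=1$, Assumption \ref{as_tail} holds whenever $\psi_i(t-1)/(1+\psi_i(t))$ is bounded. This covers the EV1, normal, logistic and Cauchy distributions.

The \emph{rank} of type $i$ is
\begin{equation}
 d_i=\dim\cS_i,\qquad \cS_i=\spn\{u\mapsto\psi_i(t-u):t\in\R\}.
\end{equation}
It is finite exactly when $\psi_i$ is an exponential polynomial, that is, a finite sum of terms $c\,t^le^{\lambda t}$ with complex $c,\lambda$ and integers $l\ge0$. In that case Assumption \ref{as_tail} is automatic (Lemma \ref{lem_finite}).

Given wages $W$, define the \emph{curve} of type $i$ by
\begin{equation}\label{eq_curve}
 s_i(u)=n_i\,\Ex\,\psi_i(m_i-u).
\end{equation}
Appendix \ref{sec_derivation} shows that $s_i$ is an increasing bijection from $\R$ to $(0,\infty)$, and that $s_i(v_{ij})=n_ip_{ij}$ for every alternative $j$. We update the wages by holding the curves fixed and clearing each match separately. That is, $G_{xy}(W)$ is the unique solution $w$ of
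\begin{equation}\label{eq_update}
 s_x(\beta^X_{xy}+w)=s_y(\beta^Y_{xy}-w).
\end{equation}

\begin{thm}\label{thm_iteration}
Under Assumptions \ref{as_iid} and \ref{as_tail}, there is a unique equilibrium, and the iteration $W^{\ell+1}=G(W^\ell)$ converges to it from every starting point. If all ranks are finite, then $s_i\in\cS_i$ for every $i$, so this is an iteration on the $D=\sum_{i\in\X\cup\Y}d_i$ coefficients of the curves.
\end{thm}

Our main theorem states that, with enough types, no system improves on this one by more than two unknowns, even on a small set of payoffs.

\begin{thm}\label{thm_exact}
Under Assumption \ref{as_iid}, suppose that all ranks are at most $k$ and that $I,J\ge5k$. Then, for all masses and every nonempty open set $\cO$,
\[
 K^*(\cO)=\begin{cases}D-2&\text{if the market is balanced,}\\ D-1&\text{otherwise.}\end{cases}
\]
\end{thm}

The next theorem allows any ranks, finite or infinite. For $I,J\ge2$, its two bounds differ by a factor of at most six.

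\begin{thm}\label{thm_general}
Under Assumptions \ref{as_iid} and \ref{as_tail}, for all masses,
\begin{align*}
 K^*&\ge\max\Big\{\sum_x\min(d_x,\lfloor J/2\rfloor),\ \sum_y\min(d_y,\lfloor I/2\rfloor)\Big\},\\
 K^*&\le\sum_x\min(d_x,J)+\sum_y\min(d_y,I).
\end{align*}
In particular, $K^*\ge I\lfloor J/2\rfloor$ if all worker types have infinite rank.
\end{thm}

For differentiable reductions, the share of indispensable unknowns can tend to one.

\begin{thm}\label{thm_probit}
Fix $I,J\ge2$ and scales $\sigma_i>0$. Let $\varepsilon_{ij}=\sigma_i(\xi_{ij}+\lambda\eta_{ij})$, where the $\xi_{ij}$ are standard normal, the $\eta_{ij}$ are standard EV1, and all are independent. There is $\lambda_0>0$ such that, for each $\lambda\in[0,\lambda_0]$ and Lebesgue-almost all masses, every differentiable reduction on any nonempty open set has size
\[
 K>IJ-I\sqrt{2J}.
\]
\end{thm}

\section{Discussion}\label{sec_discussion}
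Suppose that all types share one distribution of rank $d$, and let $I=J$ grow. Theorems \ref{thm_exact} and \ref{thm_general} leave two possibilities. Either $d$ is finite and eventually $K^*\in\{2dI-2,2dI-1\}$, or $K^*$ is of order $I^2$. No intermediate rate of growth occurs.

The lower bounds in these two theorems also hold if Eq.\ \eqref{eq_reduction} is only required up to a sufficiently small tolerance (Lemma \ref{lem_probe}). That tolerance depends on the market. The bounds concern the number of unknowns, and they do not bound the number of iterations.

\subsection{The logit case}
Rank one means $\psi_i(t)=a_ie^{-t/\sigma_i}$, which is the EV1 distribution. Then $s_i(u)=n_ip_{i0}e^{u/\sigma_i}$, and Eq.\ \eqref{eq_update} becomes
\[
 G_{xy}(W)=w_{xy}+\frac{\sigma_x\sigma_y}{\sigma_x+\sigma_y}\log\frac{n_yp_{yx}}{n_xp_{xy}} .
\]
This is the logit iteration of \cite{andersen}, which builds on \cite{dupuy}. Theorem \ref{thm_iteration} extends it to other distributions by changing the curves instead of the step length.

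The results also characterize the model of \cite{choo}. Suppose that all types share one distribution up to scale, that it satisfies our assumptions, and that $I,J\ge4$. Then $K^*<I+J$ if and only if the distribution is EV1. Indeed, the upper bound in Theorem \ref{thm_exact} holds for all $I$ and $J$, while rank two or more gives $K^*\ge2\max(I,J)$ by Theorem \ref{thm_general}.

\subsection{The multi-component extreme value case}
The maximum of $k$ independent EV1 variables with distinct scales $\tau_1,\dots,\tau_k$ has $\psi(t)=\sum_la_le^{-t/\tau_l}$, and hence rank $k$. Its curve is $s_i(u)=\sum_lS_{il}e^{u/\tau_l}$, where
\[
 S_{il}=\frac{n_ia_l}{\tau_l}\int\exp\Big(-\frac{t}{\tau_l}-\sum_{l'=1}^kT_{il'}e^{-t/\tau_{l'}}\Big)dt,
 \qquad T_{il}=a_l\sum_je^{v_{ij}/\tau_l}.
\]
For $k\ge2$ these models do not have the IIA property. Still, an iteration takes only $k$ one-dimensional integrals per type and one monotone scalar equation per match.

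\subsection{The logistic and probit cases}
Logistic shocks have $\psi(t)=\log(1+e^{-t})$, which does not extend to an entire function, so their rank is infinite. They also satisfy $f<1-F$, which gives $\partial\log p_{ij}/\partial v_{ij}<1$. Thus they obey the same elasticity bound as logit shocks, but need at least $I\lfloor J/2\rfloor$ unknowns instead of $I+J$.

Normal shocks have infinite rank by Lemma \ref{lem_finite}, because $\psi(t-1)/\psi(t)$ is unbounded. They are the case $\lambda=0$ of Theorem \ref{thm_probit}. For $\lambda>0$ the model is a mixed logit with $\partial\log p_{ij}/\partial v_{ij}<1/(\lambda\sigma_i)$, so it satisfies the assumptions of \cite{andersen}.

The quadratic growth does not hinge on each formula seeing only its own match. Take the probit case with $I$ and $J$ even, and multiply the shocks of all firms by $\sigma>0$. For all but finitely many $\sigma$, at least $IJ/4$ unknowns are needed on $\R^{2IJ}$ even if $\omega_{xy}$ may use the payoffs of every match involving $x$ or $y$. This is proved at the end of Appendix \ref{sec_general}.

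\section{Conclusion}\label{sec_conclude}
For regular i.i.d.\ shocks with a common distribution, the wage system can be reduced to a bounded number of unknowns per type exactly when $\log F$ is an exponential polynomial. In that case we have found the exact minimum for markets with enough types, together with a convergent iteration that nearly attains it.

Two questions remain open. For infinite rank and merely continuous reductions, we have placed $K^*$ only between $I\lfloor J/2\rfloor$ and $IJ$. We have also not determined how many unknowns are needed when the tolerance is fixed and the market grows.

\newpage
\appendix
\section{Derivation of the system of fixed-point equations}\label{sec_derivation}
When a single type is considered, we drop its index. Let $r=f/F=-\psi'$, and let $H(t)=\prod_jF(t-v_j)$ be the distribution function of $m$. The product includes $j=0$.

\paragraph{The curves.} Since $m\ge\varepsilon_0$ and $\psi$ is decreasing, Assumption \ref{as_tail} makes $s$ finite. It is strictly increasing. By dominated and monotone convergence, it is continuous with limits $0$ and $\infty$. Writing $\psi(m-u)=\int_m^\infty r(t-u)\,dt$ and using Tonelli's theorem,
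\begin{equation}\label{eq_integral}
 s(u)=n\int r(t-u)H(t)\,dt .
\end{equation}
At $u=v_j$ the integrand is $f(t-v_j)\prod_{l\ne j}F(t-v_l)$, so $s(v_j)=np_j$. Hence the fixed points of $G$ are exactly the solutions of Eq.\ \eqref{eq_clearing}. Moreover $s_i(0)$ is the unmatched mass of type $i$, so in equilibrium
\begin{equation}\label{eq_accounting}
 \sum_xs_x(0)-\sum_ys_y(0)=\sum_xn_x-\sum_yn_y .
\end{equation}

\paragraph{The Jacobian of the equilibrium wages.} Since $f$ is bounded and continuous, $p_j=\int f(t)\prod_{l\ne j}F(t+v_j-v_l)\,dt$ is continuously differentiable, and
\begin{equation}\label{eq_cross}
 \frac{\partial p_j}{\partial v_l}=-\int r(t-v_j)\,r(t-v_l)\,H(t)\,dt<0\qquad(l\ne j).
\end{equation}
The derivatives of $p_j$ sum to zero when $l=0$ is included. So the Jacobian for the inside alternatives is symmetric and strictly diagonally dominant with positive diagonal. It is therefore positive definite, and $v\mapsto p$ is injective. For absolutely continuous shocks, every strictly positive probability vector is generated by some $v$ \citep{norets}. Hence $v\mapsto p$ is a $C^1$ diffeomorphism onto the open simplex.

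Let $\cM$ be the open convex set of positive matrices $\mu$ with $\sum_y\mu_{xy}<n_x$ and $\sum_x\mu_{xy}<n_y$. By inversion, each $\mu\in\cM$ determines payoffs $U(\mu)=(v_{xy})$ and $V(\mu)=(v_{yx})$, and thus all curves. It is the equilibrium matching for $\beta$ exactly when $\beta^X+\beta^Y=U(\mu)+V(\mu)$, and then $W^*=U(\mu)-\beta^X$. In particular, the equilibrium matchings of a nonempty open set of payoffs contain a nonempty open subset of $\cM$.

Let $A$ be the Jacobian of $(n_xp_{xy})$ with respect to $U$, and $B$ that of $(n_yp_{yx})$ with respect to $V$. Both are positive definite matrices indexed by $\X\times\Y$. The matrix $A$ is block diagonal with one block $A^x$ per worker type, and $B$ has one block $B^y$ per firm type. The Jacobian of $U+V$ is $A^{-1}+B^{-1}$. So the equilibrium is a $C^1$ function of $\beta$, and
\begin{equation}\label{eq_M}
 M=\frac{\partial W^*}{\partial\beta^Y}=A^{-1}(A^{-1}+B^{-1})^{-1}=(A+B)^{-1}B .
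\end{equation}

\paragraph{Finite rank.} The first statement below is classical \citep{anselone}.

\begin{lem}\label{lem_finite}
Under Assumption \ref{as_iid}, the rank is finite if and only if $\psi$ is an exponential polynomial. In that case:
\begin{enumerate}
\item[(a)] The elements of $\cS$ are analytic and vanish at $-\infty$, and differentiation is a bijection of $\cS$.
\item[(b)] The ratio $\psi(t-1)/\psi(t)$ is bounded, so Assumption \ref{as_tail} holds.
\item[(c)] $s\in\cS$ and $s'>0$. The map $v\mapsto s$ is $C^1$, and its derivative in the direction $\dot v$ is
\[
 \dot s(u)=-n\int r(t-u)\rho(t)H(t)\,dt,\qquad \rho(t)=\sum_{j\ne0}r(t-v_j)\dot v_j .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The translates of an exponential polynomial span a finite-dimensional space. Conversely, let $d<\infty$. There are points $u_1,\dots,u_d$ and a basis $g_1,\dots,g_d$ such that $g=\sum_lg(u_l)g_l$ for all $g\in\cS$. So $\cS$ is closed under pointwise limits and pointwise integrals. It is translation invariant and consists of $C^1$ functions, hence it is closed under differentiation. Its elements therefore solve a linear differential equation with constant coefficients, and are exponential polynomials.

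Each generator of $\cS$ vanishes at $-\infty$. So $\cS$ contains no nonzero constant, and (a) follows.

By analyticity, $\max_{[-1,0]}|g|$ is a norm on $\cS$. Thus $|g(1)|\le C\max_{[-1,0]}|g|$ for some $C$. Taking $g(u)=\psi(t-u)$ gives (b).

Closure under integrals gives $s\in\cS$, and Fatou's lemma gives $s'(u)\ge n\,\Ex\,r(m-u)>0$. Finally, $|\partial H/\partial v_j|\le F(t)\sup f$ for $j\ne0$, and $\int r(t-u)F(t)\,dt=\Ex\,\psi(\varepsilon_0-u)<\infty$. So Eq.\ \eqref{eq_integral} can be differentiated under the integral sign, which gives (c).
\end{proof}

\section{Proof of Theorem \ref{thm_iteration}}
Let $\delta=\lVert\tilde W-W\rVert_\infty>0$, and mark quantities computed at $\tilde W$ with a tilde. For the same shocks, $\tilde m_x\le m_x+\delta$ and $\tilde m_y\ge m_y-\delta$. The first inequality is strict when the outside option is chosen at $\tilde W$, which has positive probability. By Eq.\ \eqref{eq_curve}, for all $u$,
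\[
 \tilde s_x(u+\delta)>s_x(u),\qquad \tilde s_y(u-\delta)\le s_y(u).
\]
So with the curves of $\tilde W$, the left side of Eq.\ \eqref{eq_update} exceeds the right side at $w=G_{xy}(W)+\delta$. Hence $G_{xy}(\tilde W)<G_{xy}(W)+\delta$. Exchanging $W$ and $\tilde W$ gives
\begin{equation}\label{eq_shrink}
 \lVert G(\tilde W)-G(W)\rVert_\infty<\lVert\tilde W-W\rVert_\infty .
\end{equation}

Raising wages lowers each $s_x$ and raises each $s_y$, so $G$ is monotone. If all wages equal $R$ and $R\to\infty$, every supply has a positive limit and every demand tends to zero. So $G_{xy}<R$ at this point when $R$ is large. Symmetrically, $G_{xy}>-R$ when all wages equal $-R$. Thus $G$ maps $[-R,R]^{IJ}$ into itself, and Brouwer's theorem gives a fixed point $W^*$. It is unique by Eq.\ \eqref{eq_shrink}.

Along any orbit, $\lVert W^\ell-W^*\rVert_\infty$ decreases to a limit. If $\bar W$ is a limit point of the orbit, both $\bar W$ and $G(\bar W)$ lie at this distance from $W^*$. By Eq.\ \eqref{eq_shrink}, $\bar W=W^*$. The last claim of the theorem follows from Lemma \ref{lem_finite}(c), since $G$ depends on $W$ only through the curves. \qed

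\section{Proof of Theorem \ref{thm_exact}}
Let $\mathbf s=(s_i)\in\bigoplus_i\cS_i$ be the vector of equilibrium curves.

\paragraph{Upper bound.} Multiplying all curves by one positive number does not change the solution of Eq.\ \eqref{eq_update}. So $z=\mathbf s/\sum_ys_y(0)$ defines a reduction. It takes values in the affine hyperplane $\sum_yg_y(0)=1$, which has dimension $D-1$. In a balanced market, Eq.\ \eqref{eq_accounting} adds the independent equation $\sum_xg_x(0)=1$, which leaves dimension $D-2$. No condition on $I$ and $J$ was used.

\paragraph{Lower bound.} We will find a set of matches whose wages respond to the payoffs of the other matches in $D-1$, or $D-2$, independent directions. The first lemma shows that this suffices. It does not require finite rank.

\begin{lem}\label{lem_probe}
Let $E,E'\subseteq\X\times\Y$ be disjoint, and suppose that the submatrix $M_{E,E'}$ has rank $\kappa$ at some point of $\cO$. There is $\delta>0$ such that, for every continuous $z:\cO\to\R^K$ with $K<\kappa$ and all functions $\omega_e$, Eq.\ \eqref{eq_reduction} fails by at least $\delta$ for some $\beta\in\cO$ and $e\in E$. This remains true if $\omega_e$, for $e\in E$, may use all payoffs outside $E'$.
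\end{lem}

\begin{proof}
Take a nonsingular $\kappa\times\kappa$ submatrix, and vary only the $\kappa$ coordinates of $\beta^Y$ given by its columns. By the inverse function theorem, $W^*_E$ is injective on a small closed ball. Let $2\delta>0$ be the least sup-norm distance between its values at antipodal points of the boundary sphere. By the Borsuk--Ulam theorem, $z$ agrees at some antipodal pair. The formulas $\omega_e$, $e\in E$, return the same values at both points.
\end{proof}

We now use $\mu\in\cM$ as the parameter. For each type, define a $d_i$-dimensional space of functions on $(0,\infty)$ by
\[
 \cR_i=\{g\circ s_i^{-1}:g\in\cS_i\}.
\]
It depends on $\mu$ only through $s_i$, and it contains the identity function. Its elements are analytic and vanish at $0^+$.

\begin{lem}\label{lem_rows}
For every $h\in\cR_i$, the vector $(h'(\mu_{ij}))_{j\ne0}$ lies in the row space of the Jacobian of $s_i$ with respect to $(\mu_{ij})_{j\ne0}$.
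\end{lem}

\begin{proof}
We show that it annihilates the kernel. Differentiating $\mu_j=s(v_j)$ gives
\begin{equation}\label{eq_dmu}
 \dot\mu_j=s'(v_j)\dot v_j+\dot s(v_j).
\end{equation}
Suppose that $\dot s=0$. By Lemma \ref{lem_finite}(c), $0=\sum_j\dot s(v_j)\dot v_j=-n\int\rho^2H$, so $\rho\equiv0$. The functions $u\mapsto r(t-u)$ are the derivatives of the generators of $\cS$. Hence $\sum_jg'(v_j)\dot v_j=0$ for all $g\in\cS$. For $h=g\circ s^{-1}$, Eq.\ \eqref{eq_dmu} turns this into $\sum_jh'(\mu_j)\dot\mu_j=0$.
\end{proof}

\begin{lem}\label{lem_linear}
Let $h$ be analytic on $(0,\infty)$ with $h(0^+)=0$. Let $O\subseteq\cS_i$ be a nonempty open set of bijections from $\R$ to $(0,\infty)$. If $h\circ s\in\cS_i$ for all $s\in O$, then $h$ is a multiple of the identity.
\end{lem}

\begin{proof}
Fix $s\in O$. For $g\in\cS_i$, differentiating $h\circ(s+\tau g)$ at $\tau=0$ gives $(h'\circ s)\,g\in\cS_i$. So multiplication by $h'\circ s$ is a linear operator on $\cS_i$. Let $\chi$ be its characteristic polynomial. The Cayley--Hamilton theorem gives $\chi(h'\circ s)\,s=0$. Since $s>0$, the continuous function $h'$ takes only finitely many values. It is therefore constant.
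\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem_rigid}
There is a partition of $\X\times\Y$ into sets $E_0$ and $E_1$ such that every nonempty open subset of $\cM$ contains a point with the following property. For each $\nu\in\{0,1\}$, the only solutions $(h_i)\in\bigoplus_i\cR_i$ of
\begin{equation}\label{eq_rigid}
 h_x^{(\nu)}(\mu_{xy})=h_y^{(\nu)}(\mu_{xy})\quad\forall\;(x,y)\in E_\nu
\end{equation}
are those in which all $h_i$ equal the same multiple of the identity. Here $h^{(0)}=h$ and $h^{(1)}=h'$.
\end{lem}

\begin{proof}
\emph{Step 1: the partition.} Set aside $k$ \emph{spare} types on each side, and call the others \emph{core} types. Split the core types into groups $\X_0,\dots,\X_3$ and $\Y_0,\dots,\Y_3$, each with at least $k$ members. Put $\X_a\times\Y_b$ in $E_0$ if $b-a\equiv0$ or $1\pmod4$. Also put in $E_0$ the matches of spare workers with $\Y_0$ and of spare firms with $\X_0$. All other matches form $E_1$.

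View $E_\nu$ as a graph on the types, and let $\Gamma_\nu$ be its restriction to the core. It joins the eight groups in one cycle. Every cut of $\Gamma_\nu$ has at least $2k$ edges. Indeed, if the cut separates two members of a group, each of their common neighbors, at least $2k$ in number, contributes an edge. Otherwise it cuts the cycle twice, and has at least $2k^2$ edges.

\emph{Step 2: general position.} We shrink the open set so that the following holds on it:
\begin{quote}
(P) For each type $i$ and each nonzero $h\in\cR_i$, neither $h$ nor $h'$ vanishes at $\mu_{ij}$ for $d_i$ different partners $j$.
\end{quote}
To see that this is possible, take a basis $(g_l)$ of $\cS_i$ and any $d_i$ partners. The determinant $\det(g_l(v_{ij}))$ is a nonzero analytic function of the payoffs of type $i$. The map from $\mu$ to these payoffs is open and continuous, so the determinant is nonzero on a dense open subset of $\cM$. Intersecting finitely many such sets gives (P) for $h$. It also gives (P) for $h'$, by Lemma \ref{lem_finite}(a) and $h'(\mu_{ij})=g'(v_{ij})/s_i'(v_{ij})$.

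\emph{Step 3: the core curves and core matches can be chosen independently.} Let $i$ be a core type. By Lemma \ref{lem_rows} and (P), the Jacobian of $s_i$ with respect to the matches of $i$ with the $k$ spare partners has rank $d_i$. These matches affect no other core curve. So the map sending $\mu$ to the core curves and the matches between core types is a submersion. The image of our open set therefore contains a product of open sets $O_i\subseteq\cS_i$, one per core type, and open intervals $L_e$, one per core match.

\emph{Step 4: choosing the curves.} Choose $s_i\in O_i$ one core type at a time. Suppose that the intersection of the spaces $\cR_i$ chosen so far contains a function $h$ that is not a multiple of the identity. By Lemma \ref{lem_linear}, the next curve can be chosen so that its space excludes $h$. The intersection starts with dimension at most $k$, and there are more than $k$ core types. So in the end it consists of the multiples of the identity. The core spaces $\cR_i$ are now fixed.

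\emph{Step 5: choosing the matches.} Each equation in \eqref{eq_rigid} for a core match $e$ is a linear equation in $(h_i)$ whose coefficients are analytic in $\mu_e$. Choose $(\mu_e)\in\prod_eL_e$ so that every subset of these equations has the largest rank that it attains on $\prod_eL_e$. This only excludes the zeros of finitely many nonzero analytic functions. By Step 3, some $\mu$ in our open set has these core matches and curves.

Fix $\nu$. Let $\Gamma'\subseteq\Gamma_\nu$ consist of the edges whose equation is a linear combination of the other equations of $\Gamma_\nu$. Every linear dependence involves only edges of $\Gamma'$. This has two consequences. First, each edge outside $\Gamma'$ lowers the dimension of the solution space by one. Second, deleting one edge $e=(x,y)$ from $\Gamma'$ does not lower the rank of $\Gamma'$.

Since that rank is maximal, the equation of $e$ remains a consequence of the other equations of $\Gamma'$ when $\mu_e$ is moved anywhere in $L_e$. So every solution of the equations of $\Gamma'$ has $h_x^{(\nu)}=h_y^{(\nu)}$ on $L_e$. Both functions are analytic and vanish at $0^+$, hence $h_x=h_y$.

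Let $\Gamma'$ have $c$ connected components on the core types, counting isolated types. The solutions of its equations then form a space of dimension at most $kc$. If $c\ge2$, Step 1 shows that at least $2kc/2=kc$ edges of $\Gamma_\nu$ join different components. They lie outside $\Gamma'$, so only the zero solution would remain. But taking every $h_i$ to be the identity gives a solution. Hence $c=1$ and all core functions $h_i$ coincide. By Step 4 they equal $a\cdot\mathrm{id}$ for some $a\in\R$.

Finally, a spare type $i$ has at least $k$ core partners in $E_\nu$. Applying (P) to $h_i-a\cdot\mathrm{id}$ shows that $h_i=a\cdot\mathrm{id}$.
\end{proof}

To finish, take a point $\mu$ from Lemma \ref{lem_rigid} that is the equilibrium matching of some $\beta\in\cO$. By Eq.\ \eqref{eq_accounting}, every directional derivative $\dot{\mathbf s}$ lies in the $(D-1)$-dimensional space
\[
 \mathcal Z=\Big\{(g_i)\in\bigoplus_i\cS_i:\sum_xg_x(0)=\sum_yg_y(0)\Big\}.
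\]
By Lemma \ref{lem_rows}, the row space of the Jacobian of $\mathbf s$ with respect to the matches in $E_1$ contains all vectors $(h_x'(\mu_{xy})-h_y'(\mu_{xy}))_{(x,y)\in E_1}$. By Lemma \ref{lem_rigid} with $\nu=1$, these form a space of dimension $D-1$. So this Jacobian maps onto $\mathcal Z$.

Fix $g\in\mathcal Z$. For $(x,y)\in E_0$, set
\[
 b_{xy}(g)=\frac{g_y(v_{yx})-g_x(v_{xy})}{s_x'(v_{xy})+s_y'(v_{yx})},\qquad
 \dot\mu_{xy}=s_x'(v_{xy})\,b_{xy}(g)+g_x(v_{xy}).
\]
Then choose $\dot\mu$ on $E_1$ so that $\dot{\mathbf s}=g$. By Eq.\ \eqref{eq_dmu}, $\dot v_{xy}=b_{xy}(g)$ and $\dot v_{yx}=-b_{xy}(g)$ on $E_0$. Holding $\beta^X$ fixed, the change $\dot\beta^Y=\dot U+\dot V$ thus vanishes on $E_0$, and it moves the wages in $E_0$ by $b(g)$. Hence the range of $M_{E_0,E_1}$ contains $b(\mathcal Z)$.

By Lemma \ref{lem_rigid} with $\nu=0$, $b(g)=0$ exactly when $g$ is a multiple of $\mathbf s$. By Eq.\ \eqref{eq_accounting}, $\mathbf s\in\mathcal Z$ exactly when the market is balanced. So $b(\mathcal Z)$ has dimension $D-2$ in a balanced market and $D-1$ otherwise. Lemma \ref{lem_probe} completes the proof. \qed

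\section{Proof of Theorem \ref{thm_general}}\label{sec_general}
For the upper bound, describe each equilibrium curve either by its $d_i$ coefficients or by the payoffs $(v_{ij})_{j\ne0}$, whichever list is shorter. Eq.\ \eqref{eq_update} then gives the wages.

For the lower bound we use the following fact. If $C$ is positive definite and $E,E'$ partition its index set, then $(C^{-1})_{E,E'}$ and $C_{E,E'}$ have the same rank. This holds because $(C^{-1})_{E,E}\,C_{E,E'}+(C^{-1})_{E,E'}\,C_{E',E'}=0$.

Split $\Y$ into $\Y'$ and $\Y''$ with $|\Y'|=\lfloor J/2\rfloor$, and let $E=\X\times\Y'$ and $E'=\X\times\Y''$. Then $B_{E,E'}=0$. By Eq.\ \eqref{eq_M}, $M_{E,E'}=((A+B)^{-1})_{E,E'}\,B_{E',E'}$, so
\[
 \rank M_{E,E'}=\rank A_{E,E'}=\sum_x\rank A^x_{\Y',\Y''}.
\]

Let $k_x=\min(d_x,\lfloor J/2\rfloor)$. The translates of $\psi_x$ vanish at $+\infty$, so differentiation is injective on their span. Hence there are $u_1,\dots,u_{k_x}$ such that the functions $r_x(\cdot-u_l)$ are linearly independent. Give type $x$ the payoffs $u_1,\dots,u_{k_x}$ at $k_x$ firm types in $\Y'$, the same payoffs at $k_x$ firm types in $\Y''$, and arbitrary payoffs elsewhere. Now lower all inside payoffs of the workers by one large constant. This preserves linear independence and puts the matrix $(n_xp_{xy})$ in $\cM$, so it is the equilibrium matching for some $\beta$.

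By Eq.\ \eqref{eq_cross}, $A^x_{\Y',\Y''}$ contains $-n_x$ times the Gram matrix of $k_x$ linearly independent functions under the positive weight $H_x$. Its rank is therefore at least $k_x$. Lemma \ref{lem_probe} gives $K^*\ge\sum_xk_x$. Exchanging the two sides and changing the sign of wages gives the other bound. \qed

\paragraph{Formulas that use all payoffs of both types.} We prove the claim made at the end of Section \ref{sec_discussion}. Split $\X$ into halves $\X',\X''$ and $\Y$ into halves $\Y',\Y''$. By the argument above, each of the determinants of $A^x_{\Y',\Y''}$ and $B^y_{\X',\X''}$ is nonzero somewhere on $\cM$. For normal shocks they are analytic in $\mu$, so all are nonzero at a common $\mu$.

Multiplying the firms' shocks by $\sigma$ replaces $B$ by $B/\sigma$ at this $\mu$. Then $M=(\sigma A+B)^{-1}B=\mathrm{Id}-\sigma B^{-1}A+O(\sigma^2)$. Let $E=\X'\times\Y'$, $E'=\X''\times\Y''$ and $E''=\X''\times\Y'$. The block structure gives
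\[
 (B^{-1}A)_{E,E'}=(B^{-1})_{E,E''}\,A_{E'',E'},
\]
and both factors are nonsingular. So $\det M_{E,E'}$ is a nonzero rational function of $\sigma$. No match in $E'$ shares a type with a match in $E$. Hence Lemma \ref{lem_probe} applies with $\kappa=IJ/4$ for all but finitely many $\sigma$.

\section{Proof of Theorem \ref{thm_probit}}
These shocks satisfy Assumption \ref{as_iid}. They satisfy Assumption \ref{as_tail} because $\psi_i(t)$ is of order $t^2$ as $t\to-\infty$.

\paragraph{Step 1: a matrix invariant.} For a complex square matrix $C$, let $c(C)$ be the largest dimension of the kernel of $\diag(\alpha)C-\diag(\gamma)$, over complex vectors with $(\alpha_e,\gamma_e)\ne(0,0)$ for every $e$. This number is additive over the blocks of a block diagonal matrix. It does not change when $C$ is multiplied on the left by an invertible diagonal matrix. Each set $\{C:c(C)\ge l\}$ is algebraic. Indeed, the pairs $(\alpha_e,\gamma_e)$ range over a product of projective lines, and the projection of an algebraic set along a projective variety is algebraic.

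Differentiating Eq.\ \eqref{eq_reduction} shows that $M-\diag(\alpha)$ has rank at most $K$, where $\alpha_e$ is the partial derivative of $\omega_e$ with respect to $\beta^Y_e$. For $q$ in its kernel, the change $\dot\beta^Y=q$ gives $\dot U=Mq=\diag(\alpha)q$ and $\dot V=\diag(1-\alpha)q$. Market clearing gives $\dot V=B^{-1}A\dot U$. So $\dot U$ lies in the kernel of $\diag(\alpha)B^{-1}A-\diag(1-\alpha)$. Since $M$ is invertible,
\begin{equation}\label{eq_c}
 K\ge IJ-c(B^{-1}A)\quad\text{at every point of }\cO .
\end{equation}

\paragraph{Step 2: generic symmetric matrices.} Let $l=\lceil\sqrt{2J}\rceil$, and let $C$ be a symmetric $J\times J$ matrix with $c(C)\ge l$. Kernel vectors vanish where $\alpha_e=0$. So some principal submatrix of $C$, say of size $J'$, has corank at least $l$ after its diagonal is changed. The symmetric matrices of size $J'$ and corank at least $l$ form a variety of dimension
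\[
 \tfrac12J'(J'+1)-\tfrac12l(l+1)<\tfrac12J'(J'-1).
\]
Their off-diagonal entries therefore satisfy a nontrivial polynomial equation. Multiplying over all principal submatrices gives a nonzero polynomial $P$ in the entries above the diagonal such that $P(C)\ne0$ implies $c(C)\le l-1$.

\paragraph{Step 3: the workers' Jacobian is generic.} Let $\lambda=0$, and consider one type with unit scale. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Give the inside alternatives payoffs $v_j=-\theta a_j$ with $a_j\in[0.9,1.1]$. As $\theta\to\infty$, uniformly in $a$, for distinct inside alternatives $j$ and $j'$,
\begin{align}
 |\partial p_j/\partial v_{j'}|&=\exp\{-\theta^2q_{jj'}(a)+o(\theta^2)\},\quad q_{jj'}(a)=\tfrac13(a_j^2+a_{j'}^2-a_ja_{j'}),\label{eq_off}\\
 \partial p_j/\partial v_j\ge|\partial p_j/\partial v_0|&\ge\exp\{-\theta^2a_j^2/4+o(\theta^2)\}.\label{eq_diag}
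\end{align}
For the lower bounds, restrict the integral in Eq.\ \eqref{eq_cross} to a unit interval around $t=-\theta(a_j+a_{j'})/3$ and $t=-\theta a_j/2$, respectively. There the factors $\Phi$ of the remaining inside alternatives tend to one. For the upper bound in Eq.\ \eqref{eq_off}, drop those factors. This leaves
\[
 \int\phi(t+\theta a_j)\phi(t+\theta a_{j'})\Phi(t)\,dt
 =\frac1{\sqrt2}\,\phi\Big(\frac{\theta(a_j-a_{j'})}{\sqrt2}\Big)\Phi\Big(-\frac{\theta(a_j+a_{j'})}{\sqrt6}\Big),
\]
which has the stated exponent.

The polynomials $q_{jj'}$, $j<j'$, are linearly independent. So for almost every $a$, their values are linearly independent over the rationals. Fix such an $a$. By Eq.\ \eqref{eq_off}, distinct monomials of $P$ then have distinct exponential rates, and one of them dominates. Hence $P$ is nonzero at the Jacobian for large $\theta$.

Fix such a $\theta$, give each worker type the payoffs $v_{xy}=-\sigma_x\theta a_y$, fix any worker masses, and set $\mu_{xy}=n_xp_{xy}$. Then $c(A)\le I(l-1)$.

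\paragraph{Step 4: the firms' Jacobian is nearly diagonal.} Keep $\mu$ fixed, and give every firm type the mass $\bar n\to\infty$. Choosing $x$ implies preferring $x$ to the outside option, which in turn implies hiring. Hence
\[
 \frac{\mu_{xy}}{\bar n}\le\Phi\Big(\frac{v_{yx}}{\sqrt2\,\sigma_y}\Big)\le\frac{\sum_{x'}\mu_{x'y}}{\bar n}.
\]
So $v_{yx}/\sigma_y=-(1+o(1))\sqrt{4\log\bar n}$ for all $x$ and $y$. Apply Eqs.\ \eqref{eq_off} and \eqref{eq_diag} to the firms, with all $a_j\to1$. Since $1/3>1/4$, the off-diagonal entries of $B^y$ become negligible relative to its diagonal entries.

Thus $\Lambda B^{-1}A\to A$, where $\Lambda$ is the diagonal part of $B$. The algebraic set $\{C:c(C)>I(l-1)\}$ is closed and does not contain $A$. So for some large $\bar n$ it does not contain $\Lambda B^{-1}A$, and hence not $B^{-1}A$. Let $Q$ be a polynomial that vanishes on this set but not at this matrix $B^{-1}A$.

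\paragraph{Step 5: small $\lambda$ and almost all masses.} For $\lambda>0$, the choice probabilities are averages of the probit probabilities over the payoff shifts $\lambda\sigma_i\eta_{ij}$. As $\lambda\to0$, they and their first derivatives converge uniformly to those of the probit model. So $A$ and $B$ converge at the matching and masses of Step 4. Hence $Q(B^{-1}A)\ne0$ there for all $\lambda$ in some interval $[0,\lambda_0]$.

Fix such a $\lambda$. The choice probabilities are Gaussian convolutions of bounded functions, and therefore analytic. So $Q(B^{-1}A)$ is a nonzero analytic function on the convex open set of all masses and matchings with $\mu\in\cM$. Its zero set is null. By Fubini's theorem, for almost all masses it is nonzero on a dense subset of $\cM$. For these masses, every nonempty open set $\cO$ contains a point where $c(B^{-1}A)\le I(l-1)<I\sqrt{2J}$. Eq.\ \eqref{eq_c} completes the proof. \qed

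\newpage
\end{document}
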